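# Redundant Experts Are Priced by Tukey Depth: Bayes Factors for Top-k Routing with Gaussian Inputs and Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Top-$k$ mixture of experts can hide a redundant expert by never selecting it. We determine what this costs in marginal likelihood. The setting is regression with Gaussian inputs in dimension $d\ge2$, Gaussian noise, Gaussian priors, affine routing scores, and continuous piecewise-polynomial experts with an output bias, such as ReLU networks of any fixed size. For almost every true model with $M$ experts, all of them used, the Bayes factor of $K>M$ experts against $M$ is governed by the depth-$k$ Tukey region of the true routing vectors. If this region has an interior point, the Bayes factor converges to a positive constant, so Bayesian selection of the number of experts is inconsistent. This happens whenever $M\ge k(d+1)$. If the region has codimension $\nu\ge1$, the log Bayes factor is asymptotic to $-\tfrac12\nu(K-M)\log\log n$. If the region is empty, and $k\ge3$ or $K<M^2$, the penalty is $\kappa\log n$ to leading order. Here $\kappa$ is explicit, depends on the prior scale, and is bounded in $K$. None of these rates depends on the size of the experts. For linear experts we also compute the asymptotics of the marginal likelihood itself.

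## 1 Introduction

Sparse routing sends each input to the $k$ highest-scoring members of a pool of experts (Shazeer et al., 2017). A Bayesian would choose the size of the pool by marginal likelihood, expecting each unnecessary expert to be penalized. For analytic models, singular learning theory gives the penalty as $\lambda\log n-(m-1)\log\log n$, with $\lambda$ rational and $m$ a positive integer (Watanabe, 2009).

Mehrabian and Mazloum (2026) computed this pair for two linear branches and an affine gate, with Gaussian inputs and a Gaussian prior. In their model routing acts only through the prior that it induces on functions, and it is worth $\log\log n$ in a log Bayes factor. They leave larger pools and softmax gates open, and they warn against extrapolating to large routed architectures.

We ask the same question for a Top-$k$ layer with any number of neural experts. The likelihood is now discontinuous, and each expert may itself be a singular model. The Bayes factor can nevertheless be computed, because the contribution of the experts cancels. What remains is the prior probability that the redundant experts are never selected on the sample.

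**Contributions.** The results hold in the Gaussian setting of Section 3, for almost every truth that uses all of its experts.

- **Geometry.** Outside a set of small prior mass, a model of moderate norm that fits the truth consists of the true router and some idle experts (Theorem 4.1).
- **Induced prior.** The prior probability of being idle is governed by the depth-$k$ Tukey region of the true routing vectors (Theorem 5.1).
- **Bayes factors.** The penalty for redundant experts has order $1$, $\log\log n$ or $\log n$, according as this region is full-dimensional, lower-dimensional or empty (Theorem 6.1).
- **Model selection.** Among finitely many pool sizes, the posterior finds the true one exactly when the region has empty interior (Corollary 6.2).

**Scope.** The dimension and architecture are fixed as $n\to\infty$. The scores have biases, and the weights are renormalized over the selected experts. When $k=2$ and the region is empty, the $\log n$ formula assumes $K<M^2$. It can fail at $K=M^2$.

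## 2 Related Work

Nguyen et al. (2024) give maximum-likelihood rates for Top-$k$ Gaussian mixtures of experts with bounded inputs and parameters. Nguyen et al. (2026) and Ghosh et al. (2026) develop the frequentist theory of sparse routing further, and Su et al. (2026) describe its polyhedral cells. On the Bayesian side, Bariletto et al. (2026) study posterior contraction and the choice of the number of experts for dense softmax gates on compact parameter spaces. We know of no earlier computation of Bayes-factor rates for Top-$k$ routing.

The closest mechanism appears in Nagayasu and Watanabe (2023). They bound the free energy of overparameterized ReLU networks from above by switching off redundant units. Our lower bounds on the evidence use the same idea. The main work here is the converse, that no other way of fitting the truth contributes more. Emptying of redundant components is also known for overfitted mixtures (Rousseau and Mengersen, 2011). Inconsistency for the number of components is known, for a different reason, in Dirichlet process mixtures (Miller and Harrison, 2014).

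Half-space depth is due to Tukey (1975). For $k=1$, the fact that a vector inside the convex hull of the others cannot win a bias-free argmax was studied in language models by Demeter et al. (2020). Our constant $\gamma$ is the type of quantity bounded in the dimension-free centerpoint theorem of Adiprasito et al. (2020).

We borrow two statistical tools. One is the square-root bound of Walker (2004). The other is the martingale argument that controls Bayes factors at almost every truth (Dawid, 1992). That the location of a jump is learned at rate $1/n$ is classical (Ibragimov and Has'minskii, 1981).

## 3 Setup

Fix $d\ge2$ and $k\ge1$. We identify an affine function with its coefficient vector and write $\mathbb B_\rho=\{x:|x|\le\rho\}$.

**Definition 3.1 (Top-$k$ routed model).** The model has $K\ge k$ scores and experts,
$$s_j(x)=b_j+w_j^\top x,\qquad e_j(x)=a_{j0}+g(x;a_j').$$
The function $g$ is continuous and agrees at every point with one of finitely many fixed polynomials $g_1,\dots,g_N$ in $(x,a')$. Let $T(x)$ index the $k$ largest scores, with ties broken by index. The output is
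$$f_\theta(x)=\frac{\sum_{j\in T(x)}e^{s_j(x)}e_j(x)}{\sum_{j\in T(x)}e^{s_j(x)}}.$$

Linear experts and ReLU networks of any fixed architecture have this form. We call the polynomials $a_{j0}+g_m(\cdot\,;a_j')$ the *pieces* of $e_j$, and write $s_{(1)}\ge s_{(2)}\ge\cdots$ for the ordered scores.

**Prior and data.** Under the prior $\Pi_K$ all coordinates are independent centered Gaussians. The biases $b_j$ have variance $\tau^2$, the entries of $w_j$ have variance $\tau_w^2$, and the expert parameters have variance $\tau_a^2$. The data are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad y\mid x\sim\mathcal N(f_{\theta^*}(x),\sigma^2),$$
where $\sigma$ is known and $\theta^*$ has $M\ge k$ experts. The truth is *full* if each of its experts is selected on a nonempty open set. Put
$$Z_K(E)=\int_E\prod_{i=1}^n\frac{p_\theta(y_i\mid x_i)}{p_{\theta^*}(y_i\mid x_i)}\,\Pi_K(d\theta).$$
We write $Z_K$ for the integral over all parameters, and $\mathrm{BF}_{K:M}=Z_K/Z_M$.

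Let $\mathbb P$ be the joint law of $\theta^*\sim\Pi_M$ and the data. A statement holds $\mathbb P$-almost surely exactly when, for Lebesgue-almost every fixed $\theta^*$, it holds for almost every data sequence.

**Definition 3.2 (Depth region).** Let
$$\Gamma(w)=\max_{|S|=M-k+1}\operatorname{dist}\big(w,\operatorname{conv}\{w_i^*:i\in S\}\big),\qquad D=\{\Gamma=0\},\qquad\gamma=\min_w\Gamma(w).$$
If $D$ is nonempty, put $\nu=d-\dim D$.

The polytope $D$ is the Tukey region of depth $k$. A point lies in $D$ when every closed half-space containing it contains at least $k$ true routing vectors. For $k=1$ it is their convex hull, so $D=\varnothing$ forces $k\ge2$.

## 4 Geometry of Near-Optimal Routers

An injection $\iota:[M]\to[K]$ picks out a submodel. We call the other experts *spare*. The *margin* of a spare expert is
$$\mu_j(\rho)=\max_{x\in\mathbb B_\rho}\big(s_j(x)-s^\iota_{(k)}(x)\big),$$
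where $s^\iota_{(k)}$ is the $k$-th largest score in the submodel. The expert is *idle on* $\mathbb B_\rho$ if $\mu_j(\rho)<0$.

Adding one affine function to all scores leaves the output unchanged. For $k=1$, so does multiplying them by a positive number. We therefore subtract from every score the mean of the $M$ chosen scores. If $k=1<M$, we then divide by
$$\chi=\Big(\sum_{j\in\iota([M])}\big(b_j^2/\tau^2+|w_j|^2/\tau_w^2\big)\Big)^{1/2},$$
computed after the subtraction. The resulting $M$ chosen scores form the *normalized router* $u_\iota$. That of the truth is $u^*$.

Let $R=\sqrt{2\log n}$, which is approximately the radius of the sample. With $h$ the Hellinger distance between laws of $(x,y)$, put
$$N_n=\{\theta:\ \|\theta\|\le AR,\ h^2(\theta,\theta^*)\le R^4/n\}.$$

**Theorem 4.1 (Structure of near-optimal models).** For every $K\ge k$ there are parameter sets $X_1,X_2,\dots$, not depending on $\theta^*$, with $\Pi_K(X_\rho)\le Ce^{-\rho}$ and the following property. Take almost any full $\theta^*$, any $A$, and any sufficiently large integer $H$. Put $\rho=\lfloor R\rfloor-H$. Then for all large $n$:

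(a) Every $\theta\in N_n\setminus X_\rho$ has an injection $\iota$ with $\|u_\iota-u^*\|\le e^{-2\rho}$ and $\mu_j(\rho)<0$ for every spare $j$.

(b) Suppose that $D=\varnothing$, and that $k\ge3$ or $K<M^2$. Then every $\theta\in N_n$ has an injection $\iota$ with $\|u_\iota-u^*\|\le e^{-2\rho}$ and $\mu_j(\rho)<1$ for every spare $j$.

**Interpretation.** For $k\ge2$, the output reveals the gaps between the $k$ largest scores. The fitted scores can then differ from the true ones only by a common piecewise-affine shift. For $k\ge3$ this shift cannot bend.

For $k=2$ it can. Take $M^2$ experts indexed by pairs $(i,l)$, with score $s_i^*+2s_l^*$ and output $e_i^*$. The two largest scores are $3s^*_{(1)}$ and $s^*_{(2)}+2s^*_{(1)}$, so this *product router* represents the truth exactly. This explains the restriction in (b).

## 5 Exact Prior Cost of Idle Experts

Let $r=K-M\ge1$. Write $q_\rho(u)$ for the prior probability that all spare experts are idle on $\mathbb B_\rho$, given $u_\iota=u$. Define $q^+_\rho(u)$ in the same way with $\mu_j(\rho)<1$. Put
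$$\kappa=\frac{\gamma^2}{\tau^2}\,\frac{M(K-M)}{K}.$$

**Theorem 5.1 (Probability of being idle).** For $\rho\ge1$ we have $|q_\rho(u)-q_\rho(u')|\le C\rho\|u-u'\|$. Moreover, as $\rho\to\infty$:

(a) If $D\ne\varnothing$, then $\rho^{\nu r}q_\rho(u^*)$ converges to a limit $L_*\in(0,\infty)$.

(b) If $D=\varnothing$, then $\log q_\rho(u)$ and $\log q_\rho^+(u)$ both equal $-\kappa\rho^2/2+O(\rho)$, uniformly for $\|u-u^*\|\le1/\rho$.

**Intuition.** A spare expert with routing vector $w$ needs a bias of about $-\rho\Gamma(w)$ to stay idle. If $D$ is nonempty, it is cheapest to place $w$ within $1/\rho$ of $D$. If $D$ is empty, the bias must lie about $\gamma\rho$ below the others. This is a Gaussian large deviation, and at $\rho\approx R$ its probability is a power of $n$.

## 6 Bayesian Consequences

**Theorem 6.1 (Bayes-factor trichotomy).** Let $K>M$. The following hold on the event that $\theta^*$ is full. In (a) and (b), $C_*=\binom KM2^{-\nu r/2}L_*\in(0,\infty)$.

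(a) If $D$ has an interior point, then $\mathrm{BF}_{K:M}\to C_*$ almost surely.

(b) If $D$ is nonempty and $\nu\ge1$, then $(\log n)^{\nu r/2}\,\mathrm{BF}_{K:M}\to C_*$ in $\mathbb P$-probability, and almost surely
$$\log\mathrm{BF}_{K:M}=-\frac{\nu(K-M)}2\log\log n+O(\log\log\log n).$$

(c) If $D$ is empty, and $k\ge3$ or $K<M^2$, then almost surely
$$\log\mathrm{BF}_{K:M}=-\frac{\gamma^2}{\tau^2}\,\frac{M(K-M)}K\,\log n+O\big(\sqrt{\log n}\big).$$

In all three cases, the posterior probability in the $K$-expert model that exactly $M$ experts are selected somewhere in $\mathbb B_{\sqrt{\log n}}$ tends to one almost surely.

**Corollary 6.2 (Selecting the number of experts).** Give the pool size a positive prior on a finite subset of $\{k,k+1,\dots\}$ that contains $M$ and a larger value. For almost every full truth, the posterior probability of $M$ tends to one almost surely if and only if $D$ has empty interior. In particular, selection is consistent if $M\le d$ and inconsistent if $M\ge k(d+1)$.

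For $k\ge2$ and $M=k(d+1)$, there is a set of full truths of positive measure on which $\lim\mathrm{BF}_{M+1:M}>1$.

For linear experts we can also evaluate the denominator. Let $M'$ be the number of true experts that are omitted on some nonempty open set. Put
$$p=(2M-1)(d+1)-\mathbf 1[k=1<M],\qquad p_1=\begin{cases}(M'-1)(d+1)-1,&M>k,\\0,&M=k.\end{cases}$$

**Theorem 6.3 (Marginal likelihood for linear experts).** Let $g(x;a')=a'^\top x$. For almost every full truth,
$$\log Z_M=-\lambda_0\log n+O_p(1),\qquad\lambda_0=(p+p_1)/2.$$

Table 1 combines the two theorems.

*Table 1: Evidence of the $K$-expert model with linear experts, under $\mathbb P$, for full truths.*

| Depth region | $-\log Z_K$ |
|---|---|
| full-dimensional | $\lambda_0\log n+O_p(1)$ |
| codimension $\nu\ge1$ | $\lambda_0\log n+\frac{\nu(K-M)}2\log\log n+O_p(1)$ |
| empty, with $k\ge3$ or $K<M^2$ | $(\lambda_0+\kappa)\log n+O_p(\sqrt{\log n})$ |

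**Interpretation.** The last two rows lie outside the analytic theory. In the second, the multiplicity would be $1-\nu(K-M)/2$, which can be fractional or negative. In the third, the coefficient of $\log n$ varies continuously with the prior scale.

On linear truth, the two-branch model of Mehrabian and Mazloum loses to linear regression by $\frac12\log n$ to leading order. A Top-1 model with $K$ linear branches has $M=1$ and $\nu=d$, so it loses by only $\frac12d(K-1)\log\log n$.

Even the $\log n$ penalty can be small. For orthogonal routing vectors of length $\beta$, symmetry and convexity place the minimum of $\Gamma$ at their centroid. This gives
$$\kappa=\frac{\beta^2}{\tau^2}\,\frac{k-1}{M-k+1}\,\frac{K-M}K,$$
and nearby truths have nearby values. BIC, by contrast, charges $\frac12\log n$ for every parameter of every redundant expert.

## 7 Discussion, Limitations, and Conclusion

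In the cases covered by Theorem 6.1, the evidence charges a redundant expert only for keeping it away from the data. The charge depends on the convex geometry of the true router. Once $M\ge k(d+1)$, it stays bounded and no longer identifies $M$. Counting the experts that the posterior selects in $\mathbb B_{\sqrt{\log n}}$ still does.

**Scope and limitations.** The rates rely on Gaussian tails of both the inputs and the prior. We do not treat exceptional truths, bias-free routers, load-balancing priors, or gates that are not renormalized. The constant in Theorem 6.1(b) is obtained in probability jointly over truth and data. For $k=2$, empty $D$ and $K\ge M^2$, we prove that the Bayes factor tends to zero but do not find its rate.

## References

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64, 2020.

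N. Bariletto, H. Nguyen, N. Ho, and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. P. Dawid. Prequential analysis, stochastic complexity and Bayesian inference. In *Bayesian Statistics 4*, 1992.

D. Demeter, G. Kimmel, and D. Downey. Stolen probability: A structural weakness of neural language models. In *ACL*, 2020.

S. Ghosh, H. Nguyen, and A. Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

A. Mehrabian and M. Mazloum. Routing changes the prior, not the function class: Exact Bayesian complexity of a two-branch regressor. In *NeurIPS*, 2026.

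J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15, 2014.

S. Nagayasu and S. Watanabe. Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv:2303.15739, 2023.

H. Nguyen, P. Akbarian, F. Yan, and N. Ho. Statistical perspective of Top-K sparse softmax gating mixture of experts. In *ICLR*, 2024.

H. Nguyen, D. Le, A. Rinaldo, and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 2011.

N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In *ICLR*, 2017.

Y. Su, H. Tang, Z. Gong, and Y. Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.

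J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, 1975.

S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32, 2004.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

---

**Appendix roadmap.** Appendix A proves two exact rigidity statements. Appendix B makes them quantitative and proves Theorem 4.1. Appendices C, D and E treat the idle probability, the Bayes factors and linear experts. Positive constants $C,c$ may change from line to line.

## A Rigidity of Generic Routers

For $1\le m<M$, a *level-$m$ cell* is a nonempty set $\{\min_{i\in I}s_i^*>\max_{i\notin I}s_i^*\}$ with $|I|=m$. A *level-$m$ wall* $\{i,l\}$ is the set, when nonempty, on which $s_i^*=s_l^*$ occupy ranks $m$ and $m+1$ and no other score takes this value. The cells of a given level are connected to one another through walls.

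Almost every truth has the following properties, which we assume from now on.

- **(G1)** Any $d+1$ or fewer of the $w_i^*$ are affinely independent, as are any four of the $s_i^*$. Differences $w_i^*-w_l^*$ from different pairs $\{i,l\}$ are not parallel. The vectors $w_i^*-w_1^*$, $i\ge2$, are linearly independent over $\mathbb Q$.
- **(G2)** Different experts have no piece in common. Every wall $\{i,l\}$ contains a point $x_*$ with $e_i^*(x_*)\ne e_l^*(x_*)$.

For (G2), condition on everything except the output biases.

**Lemma A.1 (Walls determine scores).** Fix a level, and let $W$ be the set of experts that occur in its walls. Suppose that affine functions $\ell_i$, $i\in W$, satisfy $\ell_i=\ell_l$ on each wall $\{i,l\}$. Then $\ell_i=\ell+ts_i^*$ for one affine function $\ell$ and one real $t$. If the hypothesis holds up to $\eta$ on a fixed disc in each wall, the conclusion holds up to $O(\eta)$.

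*Proof.* Each wall gives $\ell_i-\ell_l=t_{il}(s_i^*-s_l^*)$ for some $t_{il}$. Consider two facets of a cell that meet in codimension two. By (G1), four scores cannot agree in codimension two, so the facets belong to pairs $\{i,l\}$ and $\{i,l'\}$. Near a generic point of their intersection all six orders of these three scores occur. Hence $\{l,l'\}$ is a wall too. Adding the three relations and using (G1) gives $t_{il}=t_{il'}=t_{ll'}$.

No cell is a slab, by (G1), and $d\ge2$. The facets of a cell are therefore connected through faces of codimension two. Since the cells are connected through walls, all $t_{il}$ are equal, and the walls form a connected graph on $W$. This proves the first claim. The second holds because the distance to the kernel of a fixed linear map is at most a constant times the norm of the image. ∎

An *exponential polynomial* is a finite sum $\sum_wp_w(z)e^{w^\top z}$ with nonzero polynomials $p_w$. The vectors $w$ are its *frequencies*.

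**Lemma A.2 (Identifiability within a cell).** Let $k\ge2$, and let $w_1^*,\dots,w_k^*$ satisfy (G1). Take $\pi_i^*>0$ and distinct polynomials $\alpha_i^*$, and put
$$P^*=\sum_i\pi_i^*\alpha_i^*e^{w_i^{*\top}z},\qquad Q^*=\sum_i\pi_i^*e^{w_i^{*\top}z}.$$
Suppose that exponential polynomials $P,Q$, not both zero, have at most $k$ frequencies between them and satisfy $PQ^*=P^*Q$. Then $(P,Q)=p(z)e^{v^\top z}(P^*,Q^*)$ for a rational function $p$ and a vector $v$.

*Proof.* Shift so that $w_1^*=0$, and let $\Lambda$ be the free abelian group generated by the other $w_i^*$. Exponentials are linearly independent over $\mathbb R(z)$. The identity therefore holds separately for the part of $(P,Q)$ with frequencies in each coset of $\Lambda$.

After a shift, such a part is a pair of Laurent polynomials over $\mathbb R(z)$ in the $k-1$ variables $e^{w_i^{*\top}z}$, $i\ge2$. The polynomial $Q^*$ is linear in these variables, hence prime. It does not divide $P^*$, because the $\alpha_i^*$ are distinct. So each nonzero part equals $F\cdot(P^*,Q^*)$ for a Laurent polynomial $F\neq0$.

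The Newton polytope of $Q^*$ is a simplex $\Delta$ with vertices $\delta_1,\dots,\delta_k$. That of $FQ^*$ is $\operatorname{Newt}(F)+\Delta$, which has a vertex $v_i+\delta_i$ for each $i$. A vertex of a Minkowski sum decomposes uniquely, so these $k$ vertices are distinct. They exhaust the frequencies, and only one coset occurs.

Choose a generic linear functional that ranks $\delta_i$ first and $\delta_l$ second. Its maximizer on $\operatorname{Newt}(F)$ must be $v_i$. The leading exponent of $P-\alpha_i^*Q=F(P^*-\alpha_i^*Q^*)$ is then $v_i+\delta_l$. This exponent is one of the $k$ vertices, so $v_i=v_l$ by uniqueness. Thus $\operatorname{Newt}(F)$ is a point. ∎

## B Structure of Near-Optimal Models

This appendix proves Theorem 4.1. We use three elementary facts.

1. On a ball of radius $L$, the function $g$ is Lipschitz with constant $C(1+L)^C$. Indeed, along a segment it changes polynomial only finitely often.
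2. The coefficients of a polynomial of bounded degree are at most a constant times its supremum over any subset of the unit ball of measure at least $c$. This is the Remez inequality.
3. For Gaussian noise,
$$c\,\mathbb E\min\{(f_\theta-f_{\theta'})^2,1\}\le h^2(\theta,\theta')\le C\,\mathbb E(f_\theta-f_{\theta'})^2.\tag{1}$$

Let $\theta\in N_n$ and $\varepsilon=e^{-(H-2)R/3}$. On $\mathbb B_{\rho+1}$ the input density is at least $cn^{-1}e^{(H-1)R-H^2/2}$. By (1), the Lebesgue integral of $\min\{(f_\theta-f_{\theta^*})^2,1\}$ over this ball is at most $\varepsilon^3$ for large $n$. Hence
$$\operatorname{vol}\{x\in\mathbb B_{\rho+1}:|f_\theta-f_{\theta^*}|>\varepsilon\}\le\varepsilon.\tag{2}$$

Write $U\approx V$ if $|U-V|\le e^{CR}\varepsilon^c$, with $C,c$ independent of $H$, $n$ and $\theta$. By taking $H$ large, we can make such an error smaller than any prescribed power of $e^{-\rho}$.

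### B.1 The Exceptional Sets

Put $\eta=e^{-4\rho}$ and $\delta=e^{-30d\rho}$. Let $X_\rho$ consist of the parameters that satisfy at least one of the following conditions.

- **(X1)** For some injection and some spare $j$, $|\mu_j(\rho)|\le e^{-\rho}$.
- **(X2)** Two score vectors are within $e^{-\rho}$ of each other, or three of them span a triangle of area at most $e^{-2\rho}$.
- **(X3)** For some $j\ne j'$ and some line through two points of the grid $\eta\mathbb Z^d\cap\mathbb B_\rho$, one of two things happens. Either $s_j-s_{j'}$ has absolute slope at most $\delta^{1/2}$ along the line, or $|e_j-e_{j'}|\le\delta^{1/3}$ at the point of the line where $s_j=s_{j'}$.

Condition (X1) has probability $O(e^{-\rho})$, as one sees by conditioning on everything except $b_j$. So does (X2), since such a triangle has a base or a height of size $O(e^{-\rho})$. In (X3) there are $O(e^{9d\rho})$ lines. Each contributes $O(\delta^{1/3})$, by the randomness of $w_j$ and $a_{j0}$. Thus $\Pi_K(X_\rho)\le Ce^{-\rho}$.

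### B.2 The Case $k\ge2$

**Lemma B.1 (Local matching).** For every $x_0\in\mathbb B_\rho$ there are a point $x_1\approx x_0$ and a bijection $j\mapsto i(j)$ from the fitted to the true selected set at $x_1$, such that
$$s_j-s_{j'}\approx s^*_{i(j)}-s^*_{i(j')}\ \text{ as affine functions},\qquad e_j(x_1)\approx e^*_{i(j)}(x_1).$$

*Proof.* Let $J\ge d$ be an integer to be fixed below, and put $t=\varepsilon^{1/(J+1)}$. Then $t^d/\varepsilon\to\infty$. By (2), the ball of radius $t$ about $x_0$ has a subset $E$ of relative measure at least $c$ on which $|f_\theta-f_{\theta^*}|\le\varepsilon$, and on which both selected sets and all active pieces are constant.

Put $z=x-x_0$. On $E$ we have $f_\theta=P/Q$, where
$$P=\sum_j\pi_j\alpha_j(z)e^{w_j^\top z},\qquad Q=\sum_j\pi_je^{w_j^\top z}.$$
The sums run over the selected set, the $\pi_j$ are its softmax weights at $x_0$, and the $\alpha_j$ are the recentered pieces. Likewise $f_{\theta^*}=P^*/Q^*$, with $\pi_i^*\ge e^{-CR}$.

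The function $\Psi=PQ^*-P^*Q$ is bounded by $e^{CR}\varepsilon$ on $E$. Its derivatives of order $J+1$ are bounded by $e^{CR}$ for $|z|\le1$. Fact 2, applied to its Taylor polynomial, bounds its Taylor coefficients of order at most $J$ by $e^{CR}(\varepsilon+t^{J+1})t^{-J}\approx0$.

Regard all Taylor coefficients of $\Psi$ as polynomials in
$$Y=(\pi_j,\ w_j,\ \alpha_j,\ \pi_i^*,\ 1/\pi_i^*,\ x_0).$$
Here $\pi$ and $\pi^*$ lie in the closed simplex, so $Y$ ranges over a closed semialgebraic set. By the Hilbert basis theorem we can fix $J$ so that the coefficients of order at most $J$ generate the ideal of all of them. One $J$ serves for the finitely many choices of true experts and pieces.

Let $F(Y)$ be the sum of the absolute values of these coefficients. Let $\Delta(Y)$ be the minimum over bijections of
$$\sum_j|\pi_j-\pi^*_{i(j)}|+\sum_j\|\alpha_j-\alpha^*_{i(j)}\|+\sum_{j,j'}|w_j-w_{j'}-w^*_{i(j)}+w^*_{i(j')}|.$$
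If $F=0$ then $\Psi=0$, and Lemma A.2 applies. Both weight vectors sum to one, so $p=1$ and $\Delta=0$.

For continuous semialgebraic $F,\Delta\ge0$ on a closed semialgebraic set, the inclusion $\{F=0\}\subset\{\Delta=0\}$ implies $\Delta^N\le C(1+|Y|)^{N'}F$ for some $N,N'$. This is the Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6). Since $|Y|\le e^{CR}$, we get $\Delta\approx0$. Since $\pi_i^*\ge e^{-CR}$, also $\log\pi_j\approx\log\pi^*_{i(j)}$ for large $H$. Any $x_1\in E$ now works. ∎

*Step 1: the shift is affine on cells.* Put $\varphi=s_{(1)}-s^*_{(1)}$. The ordered scores are $O(R)$-Lipschitz, so Lemma B.1 gives
$$s_{(m)}\approx s^*_{(m)}+\varphi\quad\text{on }\mathbb B_\rho,\qquad m\le k.\tag{3}$$

Take a level-$m$ cell with $m<k$ and index set $I$. Consider the convex subset of $\mathbb B_\rho$ on which the gap $\min_Is_i^*-\max_{I^c}s_i^*$ exceeds twice the error in (3). There $s_{(m)}>s_{(m+1)}$, so the fitted top-$m$ set is a constant set $I'$. Summing (3) gives
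$$m\varphi\approx\sum_{j\in I'}s_j-\sum_{i\in I}s_i^*.$$
The gap is concave and is positive at a fixed point. So every point of the closed cell in $\mathbb B_\rho$ is at distance $\approx0$ from this subset, and the approximation extends to all such points.

Let $\ell_i$ be the affine function thus obtained for the level-1 cell of expert $i$. On the subset just described, the fitted leader has score exactly $s_i^*+\ell_i$.

*Step 2: the shift does not bend.* We claim that for one affine function $\ell$,
$$\varphi=\ell+O(R^Ce^{-3\rho})\quad\text{on }\mathbb B_\rho.\tag{4}$$

Let $k\ge3$. A level-1 wall $\{i,l\}$ lies inside the level-2 cell $\{i,l\}$, which overlaps both adjacent level-1 cells in open sets. Step 1 gives $\ell_i\approx\ell_l$, and (4) follows for every $\theta\in N_n$.

Let $k=2$. Lemma A.1 gives $\ell_i\approx\ell+ts_i^*$, so (4) holds if $|t|\le e^{-3\rho}$. Suppose that $|t|>e^{-3\rho}$. Take a level-1 wall and its point $x_*$ from (G2). Apply Lemma B.1 at distance $e^{-\rho}$ from $x_*$ on each side of the wall. For indices $i,l$ of this wall, possibly equal, let $j(i|l)$ be the fitted expert matched to $i$ on the side where $l$ leads. Then $j(l|l)$ is the fitted leader from Step 1, and
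$$s_{j(i|l)}\approx\ell+s_i^*+ts_l^*,\qquad e_{j(i|l)}(x_*)=e_i^*(x_*)+o(1).\tag{5}$$

Within one wall, experts with different $i$ are distinct by the second relation. Experts with the same $i$ and different $l$ are distinct by the first. The four score vectors are at distance $\approx0$ from a common line. So (X2) holds, which is excluded in part (a).

In part (b) we have $D=\varnothing$. A Radon point of $d+2$ routing vectors would lie in $D$, so $M\le d+1$. By (G1), every pair then forms a level-1 wall, and $j(i|l)$ is defined for all $M^2$ ordered pairs. If $j(i|l)=j(i'|l')$ for two different ordered pairs, then (5) gives
$$(s_i^*-s_{i'}^*)+t(s_l^*-s_{l'}^*)\approx0.$$
Since $|t|>e^{-3\rho}$, we have $i\ne i'$. Then (G1) forces $\{l,l'\}=\{i,i'\}$. Both experts thus come from one wall, where they were shown to be distinct. Hence $K\ge M^2$, which is excluded in part (b). This proves (4).

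*Step 3: conclusion.* Put $\eta'=R^Ce^{-3\rho}$, with $C$ increasing as needed. The truth is full, so each true expert $i$ has a constant rank $m\le k$ on some fixed ball. Some fitted expert $\iota(i)$ has rank $m$ on at least a fraction $1/K$ of that ball. By (3), (4) and Fact 2,
$$s_{\iota(i)}=s_i^*+\ell+O(\eta').$$
So $\iota$ is injective and $\|u_\iota-u^*\|\le e^{-2\rho}$. Also $s^\iota_{(m)}=s_{(m)}+O(\eta')$ on $\mathbb B_\rho$ for $m\le k$. For spare $j$,
$$s_j+\sum_{m<k}s^\iota_{(m)}\le\sum_{m\le k}s_{(m)},$$
which gives $\mu_j(\rho)\le C\eta'<e^{-\rho}$. This proves (b). Outside (X1) it forces $\mu_j(\rho)<0$, which proves (a).

### B.3 The Case $k=1$

Only part (a) arises, so let $\theta\in N_n\setminus X_\rho$. Let $V_i$ be the cell of true expert $i$, with $V_1=\mathbb R^d$ if $M=1$. Let $V_i'$ be the convex set of points of $\mathbb B_\rho$ at distance at least $\eta$ from the complement of $V_i$.

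By (2), each point of $V_i'$ is within $C\varepsilon^{1/d}$ of a point of $V_i$ where $|f_\theta-e_i^*|\le\varepsilon$. For large $H$, the closed sets
$$F_j=\{x:\ s_j(x)\ge s_{(1)}(x)-\delta,\ \ |e_j(x)-e_i^*(x)|\le\delta\}$$
therefore cover $V_i'$.

These sets are disjoint along any segment that joins two grid points of $V_i'$. To see this, suppose that $F_j$ and $F_{j'}$ share a point of the segment. As (X3) fails, this point is within $\delta^{1/2}$ of the zero of $s_j-s_{j'}$ on the line. At that zero, $|e_j-e_{j'}|\le2\delta+R^C\delta^{1/2}<\delta^{1/3}$. This gives (X3), a contradiction.

Segments are connected, so all grid points of $V_i'$ lie in a single set $F_{\iota(i)}$. The cell $V_i$ is convex and contains a fixed ball, so every point of $\overline V_i\cap\mathbb B_\rho$ is within $O(\rho\eta)$ of such a grid point. With $\eta'=R^C\eta$, we obtain
$$s_{\iota(i)}\ge s_{(1)}-\eta',\qquad|e_{\iota(i)}-e_i^*|\le\eta'\qquad\text{on }\overline V_i\cap\mathbb B_\rho.\tag{6}$$

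If $M\ge2$, Lemma A.1 gives $s_{\iota(i)}=\ell+ts_i^*+O(\eta')$. For a wall $\{i,l\}$, (G2) and (6) show that $\iota(i)\ne\iota(l)$. As (X2) fails, $|t|\ge ce^{-\rho}$, and (6) forces $t>0$. Hence $\iota$ is injective and $\|u_\iota-u^*\|=O(\eta'e^\rho)\le e^{-2\rho}$. If $M=1$, both normalized routers are zero.

Finally, (6) gives $\mu_j(\rho)\le\eta'$ for every spare $j$. As (X1) fails, $\mu_j(\rho)<0$. ∎

## C Probability of Being Idle

*Proof of Theorem 5.1.* In this proof all scores are normalized, and $\Gamma$ and $D$ refer to $u^*$. Normalization changes neither $\nu$ nor $\gamma$.

Under the prior, the mean of the chosen scores is independent of the centered chosen scores. When $\chi$ is used, it is independent of $u_\iota$ as well. The normalized spare scores $(b_j,w_j)_{j\le r}$ are therefore independent of $u_\iota$ and of the expert parameters.

Before division by $\chi$, the spare scores are centered Gaussian with covariance
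$$(I_r+\mathbf 1\mathbf 1^\top/M)\otimes\operatorname{diag}(\tau^2,\tau_w^2I_d).$$
After division they have a multivariate Student law. In both cases their density $\psi$ is continuous, positive, and at most $C(1+|\cdot|)^{-r(d+1)-1}$.

Expert $j$ is idle exactly when $b_j+G_\rho(w_j;u)<0$, where
$$G_\rho(w;u)=\max_{x\in\mathbb B_\rho}\big(w^\top x-u_{(k)}(x)\big).$$
This function is $(1+\rho)$-Lipschitz in $u$. Given the spare routing vectors and $\chi$, the density of $b_j$ is at most $C\chi$, with $\chi=1$ if there is no division. This proves the Lipschitz bound.

The $k$-th largest of the numbers $w_i^{*\top}x$ is $\min_{|S|=M-k+1}\max_{i\in S}w_i^{*\top}x$. Also,
$$\max_{|x|\le1}\Big(w^\top x-\max_{i\in S}w_i^{*\top}x\Big)=\operatorname{dist}\big(w,\operatorname{conv}\{w_i^*:i\in S\}\big).$$
The biases of $u$ are bounded, so for $\|u-u^*\|\le1/\rho$ and all $w$,
$$|G_\rho(w;u)-\rho\Gamma(w)|\le C.\tag{7}$$

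*Part (a).* By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $c\operatorname{dist}(w,D)\le\Gamma(w)\le\operatorname{dist}(w,D)$.

Write $w_j=z_j+y_j/\rho$, with $z_j$ in the affine hull of $D$ and $y_j$ normal to it. Then
$$\rho^{\nu r}q_\rho(u^*)=\int\psi\big((b_j,z_j+y_j/\rho)_j\big)\prod_j\mathbf 1\big[b_j<-G_\rho(z_j+y_j/\rho;u^*)\big]\,db\,dz\,dy.$$
If $z\notin D$, then $G_\rho(z+y/\rho;u^*)\to\infty$. If $z\in D$, this is a bounded semialgebraic function of $\rho$, so it has a finite limit. The integrand thus converges almost everywhere, and its limit is positive on a set of positive measure.

By (7), the indicators force $|y_j|+\operatorname{dist}(z_j,D)\le C(1+|b|)$ for every $j$. This set of $(z,y)$ has volume $O((1+|b|)^{rd})$. The bound on $\psi$ leaves $(1+|b|)^{-r-1}$, which is integrable on $\mathbb R^r$. Dominated convergence proves (a).

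*Part (b).* Here $k\ge2$, so $\psi$ is Gaussian. If all margins are below $1$, then (7) shows that the average of the $b_j$ is at most $-\gamma\rho+C$. This average has variance $\tau^2(1/r+1/M)=\tau^2K/(rM)$. Hence $\log q_\rho^+\le-\kappa\rho^2/2+O(\rho)$.

Conversely, place each $w_j$ within $1/\rho$ of a minimizer of $\Gamma$. Place each $b_j$ in the unit interval just below $-\gamma\rho-C$, for a large $C$. All spare experts are then idle. Since $\mathbf 1^\top(I_r+\mathbf 1\mathbf 1^\top/M)^{-1}\mathbf 1=rM/K$, this event has log probability $-\kappa\rho^2/2+O(\rho)$. Finally, $q_\rho\le q_\rho^+$. ∎

## D Evidence and Bayes-Factor Asymptotics

For $\|\theta\|,\|\theta'\|\le L$, let $\alpha$ be the largest angle between $s_j-s_l$ and $s_j'-s_l'$ over all pairs. Then
$$\mathbb E(f_\theta-f_{\theta'})^2\le C(1+L)^C\big(\|\theta-\theta'\|^2+\alpha\big).\tag{8}$$
Where the selected sets agree, this follows from Fact 1. They differ only if the direction of $(1,x)$ lies in one of finitely many lunes of angle at most $\alpha$. That direction has a bounded density on the sphere, even after weighting by any power of $1+|x|$.

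**Lemma D.1 (Square-root bound; Walker, 2004).** If $h(\theta,\theta_0)\le\delta$ on $E$, then for fixed $\theta^*$,
$$\mathbb E\sqrt{Z_K(E)}\le\sqrt{\Pi_K(E)}\,\exp\big(-n\,(h(\theta_0,\theta^*)-\delta)_+^2/2\big).$$

*Proof.* The ratio $Z_K(E)/\Pi_K(E)$ is a product of successive predictive densities, each divided by the true density. Hellinger balls are convex, so each predictive density is within $\delta$ of $p_{\theta_0}$. The square root of each factor has conditional mean $1-h^2/2$, where $h$ is the distance from that predictive density to the truth. ∎

**Lemma D.2 (Localization).** Almost surely $Z_M\ge n^{-B_0}$ for large $n$, where $B_0$ depends only on the number of parameters. For every $B$ there is an $A$ such that, almost surely, $Z_K(N_n^c)\le n^{-B}$ for large $n$.

*Proof.* On the ball of radius $n^{-7}$ about $\theta^*$, (8) bounds the expected absolute log-likelihood ratio by $Cn^{-3}$. Jensen's inequality on this ball, Markov's inequality and Borel–Cantelli give the first claim.

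For large $A$, the parameters with $\|\theta\|>AR$ or $\min_{j\neq l}\|s_j-s_l\|<n^{-A}$ have prior mass at most $n^{-B-3}$. Since $\mathbb EZ_K(E)=\Pi_K(E)$, they eventually contribute at most $n^{-B}/2$. By (8), the rest of $N_n^c$ is covered by $n^C$ sets of Hellinger diameter $n^{-1/2}$. Lemma D.1 bounds the expected square root of its contribution by $n^Ce^{-(R^2-1)^2/2}$. This is smaller than any power of $n$, and Borel–Cantelli applies again. ∎

The next lemma lets us compare $Z_K$ with $Z_M$ without evaluating either.

**Lemma D.3 (Comparison by prior mass).** Let $E$ be a parameter set that depends on neither $\theta^*$ nor the data. Under $\mathbb P$, the sequence $Z_K(E)/Z_M$ is a nonnegative martingale in $n$ with mean $\Pi_K(E)$.

If countably many such sets satisfy $\sum_m\Pi_K(E_m)/t_m<\infty$, then almost surely $\sup_nZ_K(E_m)/Z_M\le t_m$ for all but finitely many $m$.

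*Proof.* The true density cancels in the ratio. The denominator becomes the density of the data under $\mathbb P$, so the ratio is a likelihood ratio for the data filtration. Apply the maximal inequality and Borel–Cantelli. ∎

*Proof of Theorem 6.1.* Take $B=B_0+\kappa+1$. Choose $A$ and then $H$ large enough for both pool sizes $K$ and $M$. Put $\rho=\lfloor R\rfloor-H$ and $\rho'=\rho+H+2$. Since $\sum_n\mathbb P(|x_n|>\sqrt{2\log n}+1)<\infty$, almost surely all $n$ inputs lie in $\mathbb B_{\rho'}$ for large $n$. Lemmas D.2 and D.3 give, for large $n$,
$$Z_K(N_n^c)\le n^{-\kappa-1}Z_M,\qquad Z_K(X_\rho)\le e^{-\rho/2}Z_M.\tag{9}$$

Let $U=\{\|u-u^*\|\le e^{-2\rho}\}$. Apply (9) and Theorem 4.1(a) with $K=M$. The $M!$ relabelings of $U$ are disjoint and contribute equally, so $Z_M(U)\sim Z_M/M!$.

Let $E_\iota(\rho)$ be the set on which $u_\iota\in U$ and all spare experts are idle on $\mathbb B_\rho$. Define $E_\iota(\rho')$ with the same $U$. These sets are disjoint for different $\iota$. Indeed, the image of $\iota$ is the set of experts selected in the ball, and their scores determine their labels.

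On $E_\iota(\rho')$ the likelihood is that of the submodel, which depends only on $u_\iota$ and the chosen experts' parameters. Integrating out the spare experts and summing over the $K!/r!$ injections gives
$$S_n:=\sum_\iota\frac{Z_K(E_\iota(\rho'))}{Z_M}=(1+o(1))\binom KM\,\bar q_n,$$
where $\bar q_n$ is a weighted average of $q_{\rho'}(u)$ over $U$. By Theorem 4.1(a) and (9),
$$S_n\le\mathrm{BF}_{K:M}\le\sum_\iota\frac{Z_K(E_\iota(\rho))}{Z_M}+e^{-\rho/2}+n^{-\kappa-1}.\tag{10}$$

*Parts (a) and (b).* Theorem 5.1 gives $\rho^{\nu r}S_n\to\binom KML_*$. It also gives $q_\rho-q_{\rho'}=o(\rho^{-\nu r})$ uniformly on $U$.

Fix $\delta>0$. Let $F_\iota$ be the set on which all spare experts are idle on $\mathbb B_\rho$, not all are idle on $\mathbb B_{\rho'}$, and
$$q_\rho(u_\iota)-q_{\rho'}(u_\iota)\le\delta\rho^{-\nu r}.$$
Conditioning on $u_\iota$ shows that $\Pi_K(F_\iota)\le\delta\rho^{-\nu r}$. For large $n$, this set contains $E_\iota(\rho)\setminus E_\iota(\rho')$.

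The set $F_\iota$ involves the truth only through the integers $\nu$ and $H$. Fix $\nu$, and fix one $H$ that works outside a set of truths of probability $\delta$. By Lemma D.3 and Markov's inequality, $\rho^{\nu r}Z_K(F_\iota)/Z_M$ exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. Since $\delta$ is arbitrary and $\rho^2\sim2\log n$, (10) gives the stated convergence in probability.

When $\nu=0$ the convergence is almost sure, because $\mathrm{BF}_{K:M}$ is a nonnegative martingale.

For the almost sure claim in (b), the lower bound is $S_n$. For the upper bound, let $F_{\iota,m}$ be the set on which all spare experts are idle on $\mathbb B_{2^m}$ and $q_{2^m}(u_\iota)\le m2^{-m\nu r}$. Its prior mass is at most $m2^{-m\nu r}$. For large $n$ it contains $E_\iota(\rho)$, where $m=\lfloor\log_2\rho\rfloor$. Lemma D.3 with $t_m=m^32^{-m\nu r}$ gives $\mathrm{BF}_{K:M}\le C(\log\rho)^3\rho^{-\nu r}$.

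*Part (c).* We have $\rho^2/2=\log n+O(\sqrt{\log n})$, and likewise for $\rho'$. The lower bound follows from (10) and Theorem 5.1(b).

For positive integers $\rho$ and $l$, let $F_{\iota,\rho,l}$ be the set on which all spare margins $\mu_j(\rho)$ are below $1$ and $q_\rho^+(u_\iota)\le e^{-l}$. Its prior mass is at most $e^{-l}$. By Lemma D.3, for all but finitely many pairs $(\rho,l)$,
$$\sup_nZ_K(F_{\iota,\rho,l})/Z_M\le(\rho l)^2e^{-l}.\tag{11}$$
Theorems 4.1(b) and 5.1(b) give $N_n\subset\bigcup_\iota F_{\iota,\rho,l}$ with $l=\lfloor\kappa\rho^2/2-C\rho\rfloor$. With the first bound in (9), this proves (c).

*Selected experts.* By (9) and the lower bounds just proved, the posterior concentrates on $N_n\setminus X_\rho$ in cases (a) and (b), and on $N_n$ in case (c). In the first two cases Theorem 4.1(a) gives the claim. In the third, Theorem 4.1(b) and (7) give
$$\mu_j\big(\sqrt{\log n}\big)\le1-\gamma\big(\rho-\sqrt{\log n}\big)+C<0$$
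for every spare expert. ∎

*Proof of Corollary 6.2.* If $K<M$, no injection exists, so $N_n\subset X_\rho$. Then (9) gives $\mathrm{BF}_{K:M}\to0$. If $K>M$ and $D=\varnothing$, then $E_\iota(\rho)\subset F_{\iota,\rho,l}$ with $l$ as above. So (10) and (11) give $\mathrm{BF}_{K:M}\to0$, with no restriction on $K$. Theorem 6.1(a) and (b) complete the equivalence.

If $M\le d$, the convex hull of the routing vectors has empty interior. If $M\ge k(d+1)$, any $d+1$ sets of size $M-k+1$ share at least $M-(d+1)(k-1)\ge d+1$ indices. By (G1), the interiors of their convex hulls intersect. Helly's theorem then gives an interior point of $D$.

For the last claim, take $k$ copies of each vertex of a regular simplex centered at the origin. Move them slightly along its circumscribed sphere so that they become distinct. The resulting truth is full, and $D$ contains a ball about the centroid. Now dilate the configuration and take the biases close to zero. A spare expert is idle everywhere if, after normalization, $w\in D$ and $b<-\max_i|b_i^*|$. The probability of this event tends to $1/2$. Hence $C_*=(M+1)L_*>1$ on an open set of truths. ∎

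**Remark D.4 (The restriction for $k=2$).** At $K=M^2$, the product router of Section 4 represents the truth with distinct scores. The proof of Lemma D.2 then gives $Z_K\ge n^{-B_1}$ for large $n$, with $B_1$ independent of $\tau$. Markov's inequality and Borel–Cantelli give $Z_M\le n^2$ for large $n$. If $D=\varnothing$, then $\kappa\to\infty$ as $\tau\to0$. So the formula in Theorem 6.1(c) fails for small $\tau$.

## E Linear Experts

*Proof of Theorem 6.3.* The likelihood depends only on $\xi=(u,a)$, the normalized router and the expert parameters. This variable lies on a manifold of dimension $p$ and has a smooth positive prior density.

*Localization.* By Appendix D, the posterior concentrates on the relabelings of $N_n\cap U$. Take a small ball inside a level-$k$ cell, or any ball if $M=k$. Let $\pi_i^*(x)$ be the true weights there. Uniformly on $N_n\cap U$,
$$f_\xi-f_{\xi^*}=\sum_i\pi_i^*(x)\,\big(e_i(x)-e_i^*(x)\big)+o(1).$$
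The functions $\pi_i^*(x)$ and $\pi_i^*(x)x_m$ are linearly independent, so (1) forces $a\to a^*$. It therefore suffices to integrate over a small fixed neighborhood $V$ of $\xi^*$.

*Coordinates.* Being omitted on some open set is a semialgebraic condition on the router. At almost every truth, the set of $M'$ experts with this property is therefore locally constant. It is the set $W$ of Lemma A.1 at level $k$.

If $M>k$, center the scores in $W$ and scale them to unit length. This is a submersion onto a sphere of dimension $p_1$. Choose coordinates $\xi=(\omega,v)\in\mathbb R^{p_1}\times\mathbb R^{p-p_1}$ centered at $\xi^*$, with $\omega$ a chart of this sphere. For $k=1$, take $v=a-a^*$. We claim that on $V$,
$$\mathbb E(f_\xi-f_{\xi'})^2\le C\big(|\omega-\omega'|+|v-v'|^2\big),\qquad h^2(\xi,\xi^*)\ge c\big(|\omega|+|v|^2\big).\tag{12}$$
The first bound follows as (8) did, because the selected set depends only on the order of the scores in $W$.

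*Smooth directions.* For $k=1$, the bound $h^2\ge c|v|^2$ follows by integrating over a ball inside each cell.

For $k\ge2$, suppose that a tangent vector $(\dot s,\dot e)$ annihilates the output $P/Q$ on every cell. Then $\dot PQ^*=P^*\dot Q$. By Lemma A.2, the $\dot e_i$ vanish and the $\dot s_i$ agree within each cell. Adjacent cells share an expert and $u$ is centered, so $\dot s=0$. The restriction of the output to fixed balls inside the cells is thus an immersion. This gives $h^2\ge c\|\xi-\xi^*\|^2$.

*Wall directions.* By Lemma A.1, the map from $\omega$ to the unit vectors $(s_i-s_l)/\|s_i-s_l\|$, taken over the level-$k$ walls, is an immersion. Some wall is therefore displaced by at least $c|\omega|$. Near its point $x_*$ from (G2), the output has a jump bounded away from zero. The displacement changes the selected set on a region of volume at least $c|\omega|$ in that neighborhood. Hence $h^2\ge c|\omega|$, which completes (12).

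*Integration.* Cut $V$ into boxes of side $1/n$ in $\omega$ and $n^{-1/2}$ in $v$. A complete box has prior mass of order $n^{-p_1-(p-p_1)/2}=n^{-\lambda_0}$. By (12), each box has Hellinger diameter $O(n^{-1/2})$.

On the central box the expected absolute log-likelihood ratio is bounded. Jensen's inequality gives $\log Z_M\ge-\lambda_0\log n-O_p(1)$. In the other direction, Lemma D.1 and (12) give
$$\mathbb E\sqrt{Z_M(V)}\le Cn^{-\lambda_0/2}\sum_{i\in\mathbb Z^{p_1}}\ \sum_{l\in\mathbb Z^{p-p_1}}e^{-c(|i|+|l|^2)}\le Cn^{-\lambda_0/2}.$$
Markov's inequality gives the matching upper bound. ∎
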